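# Robustness Can Speed Up Learning: Minimax Rates for Cressie–Read Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust learning seeks a model whose loss stays small on every distribution near the one that produced the data. For the Cressie–Read divergence of order $k$, with $k_*=k/(k-1)$, Zhou and Liu (2026) bound the excess risk by $n^{-1/(2k_*)}$ through Rademacher complexity, and Duchi and Namkoong (2021) obtain $n^{-1/\max\{k_*,2\}}$ through covering numbers. Both rates treat robustness as a statistical cost. We show that for $k>2$ it can be a gain.

For a bounded convex loss, an arbitrary class and radii in a fixed compact interval of $(0,\infty)$, we analyze an estimator that averages two hypotheses. On convex classes, robust empirical risk minimization is an instance of it. If the class has metric dimension $d$ and $k>2$, the expected excess risk is $O(n^{-1/2}+(d/n)^{1/k_*})$ at every radius, and $O((d/n)^{1/k_*})$ on average over the radius. Both bounds are optimal in the worst case, whereas the non-robust rate is $\sqrt{d/n}$.

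For the absolute loss and every $k>1$, we determine both minimax rates up to logarithmic factors from the fat-shattering dimension. This holds for every bounded class that has diameter of order one and vanishes at some point.

## 1 Introduction

A model with small average loss may fail on a rare subpopulation, or after a modest change in the data. Distributionally robust learning (DRL) guards against this by letting an adversary reweight the population. Let $P$ be a distribution on $\mathcal Z$ and $\mathcal H$ a class of losses $h:\mathcal Z\to[0,M]$. The problem is

$$\min_{h\in\mathcal H}\ \sup_{Q\ll P}\{\mathbb E_Q[h(Z)]:D_{f_k}(Q\|P)\le\rho\},\qquad f_k(t)=\frac{t^k-kt+k-1}{k(k-1)},\tag{1}$$

where $1<k<\infty$ and $D_f(Q\|P)=\mathbb E_Pf(dQ/dP)$. Robust empirical risk minimization (ERM) replaces $P$ by the empirical distribution $P_n$ of an i.i.d. sample $Z_1,\dots,Z_n$.

Zhou and Liu (2026) bound the excess risk of robust ERM by the power $1/k_*$ of a Rademacher complexity. Their exponent keeps improving with $k$, as does the decay in their hinge-loss experiment. The sharper exponent of Duchi and Namkoong (2021) stops improving at $k=2$, and comes with a lower bound. For binary classifiers of VC dimension $d$ and $k\ge2$, the minimax rate is $\sqrt{d/n}$ up to logarithms (Aigner-Horev, Rosenberg, and Weiss 2026). It is therefore natural to expect that DRL is at best as easy as ordinary learning.

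**A scenario where robustness helps.** Take the hinge loss and the predictors $x\mapsto\langle w,x\rangle$ on $\mathbb R^d$, with $\|w\|_\infty\le1$ and $\|x\|_1\le1$. Ordinary excess risk $\varepsilon$ requires order $d/\varepsilon^2$ samples. We show that for $k=3$ and fixed $\rho>0$, the sample complexity of (1) is of order $\varepsilon^{-2}+d\varepsilon^{-3/2}$. The first term arises only when the distribution is tuned to the radius, and it disappears when the excess risk is averaged over $\rho$. The hinge loss has no curvature, so the gain comes entirely from the divergence ball.

We make the following contributions, for bounded losses and radii in a fixed compact subinterval of $(0,\infty)$.

- We bound the excess risk of an average of two hypotheses by a local Rademacher complexity, for every class and distribution (Theorem 5). No margin or Bernstein condition is needed. At a fixed radius there is one further term, which does not depend on the class.
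- For the absolute loss, we characterize the minimax rates up to logarithms for every class satisfying a nondegeneracy condition (Theorem 10). The class need not be convex or parametric.
- We obtain rates without logarithmic factors for linear classifiers, Gaussian kernels, one-hidden-layer networks and finite dictionaries. Their radius-averaged rate $n^{-1/k_*}$ is the square of the rate of Zhou and Liu (2026).

## 2 Preliminaries

Write $p=k_*$ and $c=(1+k(k-1)\rho)^{1/k}$. The constraint in (1) reads $\|dQ/dP\|_{L_k(P)}\le c$, so we also call $c$ the radius. It ranges over a fixed interval $I=[c_0,c_1]$ with $1<c_0<c_1$. Let $R_c(P,h)$ be the supremum in (1). The *excess risk* is

$$\mathcal E_c(h)=R_c(P,h)-\inf_{h'\in\mathcal H}R_c(P,h').$$

We write $Pg=\mathbb E_Pg$, and $\|\cdot\|$, $\|\cdot\|_n$ for the norms of $L_p(P)$, $L_p(P_n)$. The *Rademacher complexity* is $\mathcal R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}n^{-1}\sum_i\varepsilon_ig(Z_i)$, with independent uniform signs $\varepsilon_i$.

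Throughout, $n\ge2$, and $C$ denotes constants depending only on $k$ and $I$ unless stated otherwise. Suprema and estimators are assumed measurable, the latter jointly in the sample and $c$. Since $R_c$ is positively homogeneous, we normalize $M=1-1/c_0$. Other loss ranges change only constants.

**Lemma 1** (Duchi and Namkoong 2021; Zhou and Liu 2026, Lemmas 2 and 7). *Let $J=[-1/c_0,M]$. For every $P$, every $c\in I$ and every $h:\mathcal Z\to[0,M]$,*

$$R_c(P,h)=\inf_{\eta\in\mathbb R}\{\eta+c\|(h-\eta)_+\|\},$$

*and the infimum may be restricted to $J$.*

Let $\Omega$ be the set of pairs $\omega=(\eta,u)$ with $\eta\in J$ and $u=(h-\eta)_+$ for some $h\in\mathcal H$. Then $0\le u\le1$. On $\Omega$ and its midpoints, put

$$G(\omega)=\eta+c\|u\|,\qquad \Gamma(\omega,\omega')=\frac{G(\omega)+G(\omega')}2-G\Big(\frac{\omega+\omega'}2\Big).$$

Thus $\Gamma=\frac c2(\|u\|+\|u'\|-\|u+u'\|)$. Define $\hat G$ and $\hat\Gamma$ in the same way with $\|\cdot\|_n$.

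When $\|u\|>0$, the function $g_u=u^p/Pu^p$ is a probability density under $P$. Let $d_H^2(u,u')=P(\sqrt{g_u}-\sqrt{g_{u'}})^2\le2$ be the squared Hellinger distance.

**Lemma 2.** *Let $\|u\|,\|u'\|>0$, $\bar u=(u+u')/2$ and $\beta=\min\{1/p,1/k\}$. Then*

$$\Gamma(\omega,\omega')\ge\frac\beta2\Big(\|u\|d_H^2(u,\bar u)+\|u'\|d_H^2(u',\bar u)\Big)\ge\frac\beta4\min\{\|u\|,\|u'\|\}\,d_H^2(u,u').$$

*Proof of Lemma 2.* We use the stability form of Hölder's inequality (Aldaz 2008). For $a,b\ge0$, the weighted AM–GM inequality gives

$$\beta a+(1-\beta)b-\beta(\sqrt a-\sqrt b)^2=2\beta\sqrt{ab}+(1-2\beta)b\ge a^\beta b^{1-\beta}.$$

Hence $1-P[g_u^{1/p}g_{\bar u}^{1/k}]\ge\beta d_H^2(u,\bar u)$, and likewise for $u'$. Now use $\|u+u'\|=P[(u+u')g_{\bar u}^{1/k}]$ and $u=\|u\|g_u^{1/p}$. The second claim follows from the triangle inequality for $d_H$. □

**Remark 3.** The dual objective is curved in the shape of $u$, but not in its size $\|u\|$. The size is the coefficient of the radius in $G$, so a typical radius will control it.

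## 3 Learning Guarantees for DRL

We give the general bound in §3.1, estimate its complexity term in §3.2, and derive minimax rates in §3.3. Complete proofs are in the Appendix.

### 3.1 Excess Risk Bounds

Choose $(\hat\omega_1,\hat\omega_2)\in\Omega^2$ to minimize, up to an error $1/n$,

$$2\hat G(\omega_1)+2\hat G(\omega_2)+\hat G\Big(\frac{\omega_1+\omega_2}2\Big).\tag{2}$$

Output $\hat h_c=(h_1+h_2)/2$, where $h_i\in\mathcal H$ underlies $\hat\omega_i$. This is a two-point variant of $Q$-aggregation (Lecué and Rigollet 2014), applied to the dual problem. If $h_i=\ell(f_i(x),y)$ with $\ell$ convex in its first argument, then the loss of the predictor $(f_1+f_2)/2$ is at most $\hat h_c$. All upper bounds below therefore hold for that predictor.

Suppose the problem is convex, in the sense that each $(h+h')/2$ dominates a member of $\mathcal H$. Then (2) is at least $5\inf_\Omega\hat G$, so two copies of a robust ERM minimize it. **For convex problems, our bounds hold for robust ERM itself.**

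**Definition 4.** Let $\mathcal U$ consist of all $(u+u')/2$ with $(\eta,u),(\eta',u')\in\Omega$, and let $\mathcal U_y=\{u\in\mathcal U:\|u\|\ge y\}$. Let $r_n(y)$ be the least $r\ge0$ such that

$$\mathcal R_n\big(\{g_u-g_{u'}:u,u'\in\mathcal U_y,\ d_H(u,u')\le\theta\}\big)\le\theta\sqrt r+r\quad\text{for all }\theta>0,$$

with $r_n(y)=0$ if $\mathcal U_y$ is empty. This function is nonincreasing. Set

$$\mathfrak R_n=\inf_{n^{-1/p}\le\tau\le1}\Big\{\tau+\int_\tau^1r_n(y)\,dy\Big\}.$$

For $t\in\mathbb R$, let $v(t)=\inf_\Omega\{\eta+t\|u\|\}$. This function is concave, and on $I$ it equals the optimal robust risk. We write $v'\in[0,1]$ for its right derivative.

**Theorem 5.** *For every class $\mathcal H$ of $[0,M]$-valued functions and every $P$, the following hold.*

*(a) For each $c\in I$, $\ \mathbb E\,\mathcal E_c(\hat h_c)\le C(\mathfrak R_n+n^{-1/2})$, with $n^{-1/2}$ replaced by $n^{-1/2}\log n$ if $k=2$.*

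*(b) $\int_I\mathbb E\,\mathcal E_c(\hat h_c)_+\,dc\le C\mathfrak R_n$.*

*(c) Suppose $r_n(y)\to0$ for every $y>0$. Then for almost every $c\in I$ with $v'(c)>0$,*

$$\mathcal E_c(\hat h_c)_+=O_P\big(r_n(v'(c)/4)+1/n\big).$$

**Remark 6.** Let $r^*$ be an ordinary local Rademacher fixed point of $\{au^p:a\in[0,1],u\in\mathcal U\}$. That is, for all $\theta$, its differences of $L_2(P)$ norm at most $\theta$ have complexity at most $\theta\sqrt{r^*}+r^*$. On $\mathcal U_y$ we have $P(g_u-g_{u'})^2\le4y^{-p}d_H^2(u,u')$. Hence $r_n(y)\le4r^*y^{-p}$ and

$$\mathfrak R_n\le C(r^*+1/n)^{1/k_*}.$$

So the power $1/k_*$ of Zhou and Liu (2026) survives localization, once the radius is averaged. For a bounded, finite-dimensional Lipschitz family, $r^*=O(\log n/n)$. Part (c) then gives $O_P(\log n/n)$ for every $k$, including the $\chi^2$ case.

*Proof sketch.* We have $\hat G(\omega)=\eta+c\|u\|(P_ng_u)^{1/p}$, so sampling error acts as a change of radius that depends on $g_u$. If two good candidates have different densities, Lemma 2 shows that their midpoint gains more than the sampling error. If they have similar densities, they see nearly the same change of radius. This common change is governed by a single sample mean, and it is harmful only near radii where $v'$ drops quickly. The total drop of $v'$ is at most one. □

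### 3.2 Bounding the Complexity

For $0<\gamma\le1$ and $0<\alpha\le1$, define

$$\phi(\gamma,\alpha)=\max_{\alpha\le\mu\le\min\{1,\alpha/\gamma^2\}}\gamma\mu^{1/p}\sqrt{\alpha/\mu}=\begin{cases}\min\{\gamma\sqrt\alpha,\ \gamma^{2/k}\alpha^{1/p}\},&k\ge2,\\ \gamma\alpha^{1/p},&k\le2.\end{cases}\tag{3}$$

Put $\phi(\gamma,\alpha)=\phi(\gamma,1)$ for $1<\alpha\le\infty$. The function is nondecreasing in each argument. Multiplying an argument by $A\ge1$ multiplies $\phi$ by at most $A$.

**Proposition 7.** *Let $D_j\ge j+1$ be nondecreasing in $j\ge0$. Suppose that on any $2n$ points, $\mathcal H$ has a sup-norm $2^{-j}$-cover of size at most $e^{D_j}$. Then, for every $P$,*

$$\mathfrak R_n\le C\sum_{j\ge0}(j+1)^4\phi(2^{-j},D_j/n).$$

*In particular, if $D_j\le d(j+1)^A$, then*

$$\mathfrak R_n\le C_A(d/n)^{1/k_*}.\tag{4}$$

**Remark 8.** The case $A=1$ is what we call metric dimension $d$. Only finite samples have to be covered. The proposition thus applies to intervals and other VC classes, whose global sup-norm covering numbers can be infinite.

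### 3.3 Minimax Rates

Let $\mathcal F$ be a class of predictors and $\mathcal H$ its loss class. Define

$$\mathcal M_n(c)=\inf_{\hat f}\sup_P\mathbb E\,\mathcal E_c(\hat f),\qquad\overline{\mathcal M}_n=\inf_{(\hat f_c)}\sup_P\frac1{|I|}\int_I\mathbb E\,\mathcal E_c(\hat f_c)\,dc.$$

The learner knows $c$ and may output any real-valued predictor.

The *fat-shattering dimension* $\mathrm{fat}_\gamma(\mathcal F)$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and levels $b_1,\dots,b_d$ with the following property. For each $\xi\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $\xi_i(f(x_i)-b_i)\ge\gamma$ for all $i$. Put

$$\mathfrak e_n(\mathcal F)=\sup_{0<\gamma\le1/2}\phi\big(\gamma,\mathrm{fat}_\gamma(\mathcal F)/n\big).$$

**Assumption 9.** The members of $\mathcal F$ take values in $[-1,1]$ and vanish at a common point $x_0$, and $\mathrm{fat}_{1/2}(\mathcal F)\ge1$.

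**Theorem 10.** *Under Assumption 9, for the loss $|f(x)-y|$ with $y\in[-3,3]$, every $k>1$ and every $c\in I$,*

$$\frac{\mathfrak e_n}{C\log^3n}\le\overline{\mathcal M}_n\le C\,\mathfrak e_n\log^7n,\qquad\frac{\mathfrak e_n+n^{-1/2}}{C\log^3n}\le\mathcal M_n(c)\le C(\mathfrak e_n+n^{-1/2})\log^7n.$$

*Estimator (2) attains the upper bounds. They do not need $x_0$, and they hold for every bounded loss that is convex and Lipschitz in the prediction, with constants depending on the loss.*

**Remark 11.** If $\mathrm{fat}_\gamma(\mathcal F)\asymp\gamma^{-q}$, the rate is $n^{-a}$ up to logarithms, with the following exponents. The first row is classical.

| Problem | Exponent $a$ |
|---|---|
| Ordinary learning | $\min\{1/2,\ 1/q\}$ |
| DRL at a fixed radius | $\min\{1/k_*,\ 1/2,\ 1/q\}$ |
| DRL averaged over the radius | $\min\{1/k_*,\ 2/(2+q),\ 1/q\}$ |

The last exponent exceeds the first exactly when $k>2$ and $q<2$.

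## 4 Example Bounds

The upper bounds below follow from Theorem 5 and (4), except in Corollary 13. The lower bounds are proved in Appendix C. Constants may also depend on the stated norm and label bounds.

### 4.1 Linear Classifiers

We use the hinge loss $(1-y\langle w,x\rangle)_+$ with $y=\pm1$. The problem is convex, so robust ERM attains the rates.

**Corollary 12.** *Let $\|x\|_1\le1$, $\|w\|_\infty\le1$ and $2\le d\le n$. Then $\overline{\mathcal M}_n\asymp(d/n)^{1/k_*}$. If $k\ne2$, then for every $c\in I$,*

$$\mathcal M_n(c)\asymp n^{-1/2}+(d/n)^{1/k_*}.$$

Here a grid on the cube gives $D_j\le Cd(j+1)$. For the Euclidean class studied by Zhou and Liu (2026), the dimension enters differently.

**Corollary 13.** *Let $\|x\|_2\le r_0$, $\|w\|_2\le W$, $Wr_0\ge\sqrt2$, $d\ge2$ and $k\ge2$. Up to powers of $\log n$,*

$$\overline{\mathcal M}_n\asymp\min\{n^{-1/2},\ d^{1-2/k}n^{-1/k_*}\}.$$

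For the upper bound, rescale the class by $Wr_0$ and insert the standard estimate $\mathrm{fat}_\gamma\le\min\{d,\gamma^{-2}\}$ in Theorem 10.

### 4.2 Gaussian Kernels

A ball of a Gaussian reproducing kernel Hilbert space, on a compact subset of $\mathbb R^d$, has sup-norm entropy $O(\log^{d+1}(2/\gamma))$ (see Zhou and Liu 2026, Proposition 22).

**Corollary 14.** *For this class, with the squared loss and bounded labels, robust ERM has radius-averaged expected excess risk $O(n^{-1/k_*})$. The constant depends on the kernel, the ball and the domain.*

### 4.3 One-Hidden-Layer Networks

Consider the hinge loss and the networks $\sum_{j\le m}a_j\langle w_j,x\rangle_+$, with $\|a\|_1$, $\|w_j\|_2$ and $\|x\|_2$ bounded. This class is not convex. Covering its parameters gives $D_j=O(md(j+1))$.

**Corollary 15.** *Estimator (2) returns a network of width $2m$ with radius-averaged expected excess risk $O((md/n)^{1/k_*})$. For $k\ne2$, the bound at each radius is $O(n^{-1/2}+(md/n)^{1/k_*})$.*

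### 4.4 Finite Dictionaries and VC Classes

**Corollary 16.** *Take the hinge loss and the worst dictionary of at most $K$ predictors with values in $[-1,1]$, where $2\le K\le2^n$. Then $\overline{\mathcal M}_n\asymp(\log K/n)^{1/k_*}$. If $k\ne2$, then $\mathcal M_n(c)\asymp n^{-1/2}+(\log K/n)^{1/k_*}$.*

The non-robust aggregation rate for this loss is $\sqrt{\log K/n}$ (Lecué 2007).

For binary classifiers of VC dimension $1\le d\le n$ under the 0–1 loss, Sauer's lemma gives $\mathfrak R_n\le C(d\log(en/d)/n)^{1/k_*}$. Here $\hat h_c$ is the loss of a rule that abstains, at cost $1/2$, wherever its two classifiers disagree. For $k>2$ this rule needs $\tilde O(\varepsilon^{-2}+d\varepsilon^{-k_*})$ samples. Rules with binary outputs need $\tilde\Theta(d\varepsilon^{-2})$ (Aigner-Horev, Rosenberg, and Weiss 2026). Thus Theorem 5 cannot hold in general for a rule that outputs a single member of $\mathcal H$.

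## 5 Related Work

The closest results are those of Duchi and Namkoong (2021), Zhou and Liu (2023, 2026), and Aigner-Horev, Rosenberg, and Weiss (2026). They control the estimation error of the robust risk, which Li (2026) studies for general divergences. The lower bound $n^{-1/2}$ at a fixed radius is due to Duchi and Namkoong, and Lemma 21 adapts it to our setting. Earlier fast rates in DRL use additional structure, such as a growth condition (Duchi and Namkoong 2019), strong convexity (Sahu and Wells 2025) or a margin condition (Mandal 2026). Agarwal and Zhang (2022) obtain fast rates for the squared loss by changing the objective to worst-case regret.

Several of our tools have precedents. Mendelson (2002) derives fast rates from uniform convexity of $L_p$, and Huang et al. (2017) derive them from curved constraint sets. Quadratic growth under a generic linear perturbation is a classical consequence of Alexandrov's theorem. Aggregation with two functions goes back to Audibert (2007), and Bousquet and Zhivotovskiy (2021) obtain fast rates when abstention costs strictly less than $1/2$. We use localization as in Bartlett, Bousquet, and Mendelson (2005). Appendix B combines empirical sup-norm covers, as in Srebro, Sridharan, and Tewari (2010), with a decomposition by magnitude similar to that of Haviv and Regev (2017).

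## 6 Conclusion

The Cressie–Read ball supplies curvature that a convex loss may lack. For $k>2$, this can reduce the dependence on model complexity at every radius, and give rates faster than $n^{-1/2}$ on average over the radius. Our constants are not uniform as $\rho\to0$ or $k\to\infty$, and Theorem 10 leaves a logarithmic gap. We make no computational claim for (2) on nonconvex classes.

## Appendix A: Proof of Theorem 5

Write $\Delta(\omega)=G(\omega)-v(c)$, which is nonnegative on $\Omega$. Let $\langle a,b\rangle$ be the interval with endpoints $a$ and $b$. Put

$$s(y)=(ny^p)^{-1/2},\qquad\Lambda(u)=\frac{\|u\|_n}{\|u\|}-1,\qquad\kappa(y)=\sup\{t\in\mathbb R:v'(t)>y\}\in[-\infty,\infty].$$

The function $\kappa$ does not depend on $c$.

### A.1 Three Lemmas

**Lemma 17.** *For $\omega,\omega'\in\Omega$, $\ \Delta(\omega)+\Delta(\omega')\ge\int_{\langle\|u\|,\|u'\|\rangle}|c-\kappa(y)|\,dy$.*

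*Proof.* For every real $t$ we have $\eta+t\|u\|\ge v(t)$, and so

$$\Delta(\omega)\ge\int_c^t(v'(z)-\|u\|)\,dz.\tag{5}$$

Assume $\|u\|\le\|u'\|$. Optimize over $t\ge c$ for $\omega$, and over $t\le c$ for $\omega'$. Since $v'$ is nonincreasing, Fubini's theorem gives

$$\Delta(\omega)\ge\int_{\|u\|}^\infty(\kappa(y)-c)_+\,dy,\qquad\Delta(\omega')\ge\int_0^{\|u'\|}(c-\kappa(y))_+\,dy.$$

Add these bounds. □

**Lemma 18.** *Let $0<\epsilon\le1/12$ and $0<y\le1$. There is a random variable $Y(y)\ge0$, with $\mathbb EY(y)\le C_\epsilon(r_n(y)+s(y)^2)$, such that for all $u,u'\in\mathcal U_y$,*

$$|\Lambda(u)-\Lambda(u')|\le Y(y)+2\epsilon d_H^2(u,u'),\qquad|\Lambda(u)|\le Y(y)+3\epsilon.$$

*Proof.* Assume $\mathcal U_y$ is nonempty. Write $r=r_n(y)$, $s=s(y)$ and $z(u)=P_ng_u-1$. The functions $g_u-g_{u'}$ have mean zero, absolute value at most $y^{-p}$ and variance at most $4y^{-p}d_H^2(u,u')$. By Talagrand's inequality (Bartlett, Bousquet, and Mendelson 2005, Theorem 2.1), with probability at least $1-e^{-t}$,

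$$\sup_{d_H(u,u')\le\theta}\big(z(u)-z(u')\big)\le C\big(\theta\sqrt r+r+\theta s\sqrt t+s^2t\big).$$

For a large $A=A(\epsilon)$, the right side is at most $\epsilon\theta^2/2$ whenever $\theta^2\ge Ar$ and $t=\theta^2/(As^2)$. Given $w\ge A(r+s^2)$, apply this with $\theta^2=2^iw$ for all $i\ge0$. Except with probability $2e^{-w/(As^2)}$, we obtain

$$X:=\sup_{u,u'\in\mathcal U_y}\{z(u)-z(u')-\epsilon d_H^2(u,u')\}\le w.$$

Hence $\mathbb EX\le C_\epsilon(r+s^2)$.

Fix $u_0\in\mathcal U_y$, and set $X'=X+z(u_0)^2/\epsilon$ and $Y(y)=4X'$. The bound on $\mathbb EY(y)$ follows from $\mathbb Ez(u_0)^2\le s^2$. Since $\Lambda=(1+z)^{1/p}-1$,

$$|\Lambda(u)|\le|z(u)|\le|z(u_0)|+X+2\epsilon\le X'+3\epsilon.$$

If $X'\le1/4$, then every $z(u)\ge-1/2$, and on this range $\Lambda$ is a 2-Lipschitz function of $z$. Otherwise $|\Lambda(u)-\Lambda(u')|\le2X'+6\epsilon\le4X'$. The first claim follows in both cases. □

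Fix $\tau\ge n^{-1/p}$. We may assume $8\tau\le1/c_0$, since otherwise the excess risk is at most $C\tau$. Put $y_j=2^j\tau$ and

$$T=\tau+\sum_{j\ge0:\ y_j\le1}y_jY(y_j).$$

Then $T\ge1/n$. We have $\sum_jy_js(y_j)^2\le C\tau^{1-p}/n\le C\tau$ and $y_jr_n(y_j)\le2\int_{y_j/2}^{y_j}r_n$. Taking $\tau$ to be twice a near-minimizer in Definition 4 therefore gives

$$\tau\le C\mathfrak R_n,\qquad\mathbb ET\le C_\epsilon\mathfrak R_n.$$

For $\tau\le y\le1$ and $u,u'\in\mathcal U_y$, Lemma 18 yields

$$|\Lambda(u)-\Lambda(u')|\le2T/y+2\epsilon d_H^2(u,u'),\qquad|\Lambda(u)|\le2T/y+3\epsilon.\tag{6}$$

Moreover,

$$\|u\|_n\le CT\quad\text{whenever }(\eta,u)\in\Omega\text{ and }\|u\|\le8\tau.\tag{7}$$

To see this, lower $\eta$ within $J$ until the norm equals $8\tau$, and apply (6). This is possible because the norm is at least $1/c_0$ at $\eta=-1/c_0$.

Until $\epsilon$ is fixed below, the constants $C$ do not depend on it.

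**Lemma 19.** *For all $\omega,\omega'\in\Omega$, $\ |\hat\Gamma(\omega,\omega')-\Gamma(\omega,\omega')|\le CT+C\epsilon\,\Gamma(\omega,\omega')$.*

*Proof.* Since $u,u'\ge0$, we have $0\le\Gamma\le\frac c2\min\{\|u\|,\|u'\|\}$, and likewise for $\hat\Gamma$. If one of the norms is below $2\tau$, use (7). Otherwise let $\bar u=(u+u')/2$, so that $\|\bar u\|\ge\frac12\max\{\|u\|,\|u'\|\}$. Then

$$\hat\Gamma-\Gamma=\tfrac c2\|u\|\big(\Lambda(u)-\Lambda(\bar u)\big)+\tfrac c2\|u'\|\big(\Lambda(u')-\Lambda(\bar u)\big)+\Gamma\,\Lambda(\bar u).$$

Apply (6) to the three terms, with $y=\|u\|/2$, $\|u'\|/2$ and $\|\bar u\|$. Conclude by Lemma 2 and $\Gamma\le c\|\bar u\|$. □

### A.2 Reference Points

Fix $c$. Choose a deterministic $\omega^*=(\eta^*,u^*)\in\Omega$ with $\Delta(\omega^*)\le1/n$, and let $a=\|u^*\|$. For each $j\ge3$ whose shell $\{\omega\in\Omega:y_j\le\|u\|<2y_j\}$ is nonempty, choose a deterministic $\omega^{(j)}$ in the shell that minimizes $G$ there up to $1/n$. Define

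$$\zeta(y)=|\Lambda(u^*)|\,\mathbb I[a/2\le y\le2a]+\sum_j|\Lambda(u^{(j)})|\,\mathbb I[y_j/2\le y\le4y_j],$$

omitting the first term if $a<4\tau$.

For a fixed $u$ with $\|u\|\ge\tau$, we have $0\le g_u\le K:=\|u\|^{-p}\le n$ and $Pg_u=1$. Hence

$$\mathbb E\Lambda(u)^4\le\mathbb E(P_ng_u-1)^4\le3K^2/n^2+K^3/n^3\le4s(\|u\|)^4.$$

At most five terms of $\zeta$ are active at each $y$, and their norms are at least $y/4$. Therefore

$$\mathbb E\zeta(y)^4\le Cs(y)^4.\tag{8}$$

Write $N=\hat G-G$ and $B(\omega)=\int_{\langle a,\|u\|\rangle}\zeta$. We claim that every $\omega\in\Omega$ has a reference $\omega'\in\Omega$ with $G(\omega')\le G(\omega)+1/n$ and

$$\max\{N(\omega^*),N(\omega')\}-N(\omega)\le C\big(T+B(\omega)+\epsilon\,\Gamma(\omega,\omega')\big).\tag{9}$$

Let $b=\|u\|$.

*Case 1: $a\ge4\tau$ and $a/2\le b\le2a$.* Take $\omega'=\omega^*$. Then

$$N(\omega^*)-N(\omega)=c(a-b)\Lambda(u^*)+cb\big(\Lambda(u^*)-\Lambda(u)\big).$$

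The first term is at most $cB(\omega)$. Bound the second by (6) and Lemma 2.

Outside Case 1, we have $|N(\omega^*)|\le C(T+B(\omega))$. If $a<4\tau$, this follows from (7). Otherwise $\langle a,b\rangle$ contains $[a/2,a]$ or $[a,2a]$, so $a|\Lambda(u^*)|\le2B(\omega)$.

*Case 2: Case 1 fails and $b<8\tau$.* Take $\omega'=\omega$ and use (7).

*Case 3: Case 1 fails and $y_j\le b<2y_j$ with $j\ge3$.* Take $\omega'=\omega^{(j)}$. Now $\langle a,b\rangle$ contains $[b/2,b]$ or $[b,2b]$, so $b|\Lambda(u^{(j)})|\le2B(\omega)$. This bounds $|N(\omega')|$. It also bounds the first term in

$$N(\omega)=cb\,\Lambda(u^{(j)})+cb\big(\Lambda(u)-\Lambda(u^{(j)})\big).$$

The second term is again handled by (6) and Lemma 2. This proves (9).

### A.3 The Estimator

Let $\hat\omega_i=(\hat\eta_i,\hat u_i)$ have reference $\omega_i'$. Write $\Gamma_{12}=\Gamma(\hat\omega_1,\hat\omega_2)$, and likewise $\hat\Gamma_{12}$. With sums over $i=1,2$, put

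$$\Gamma'=\sum_i\Gamma(\hat\omega_i,\omega_i'),\qquad B=\sum_iB(\hat\omega_i),\qquad\Delta=\sum_i\Delta(\hat\omega_i).$$

Objective (2) equals $\frac52(\hat G(\omega_1)+\hat G(\omega_2))-\hat\Gamma(\omega_1,\omega_2)$. Replacing $\hat\omega_1$ by any $\omega\in\Omega$ gives

$$\hat G(\hat\omega_1)+\tfrac25\hat\Gamma(\omega,\hat\omega_2)\le\hat G(\omega)+\tfrac25\hat\Gamma_{12}+1/n.\tag{10}$$

The same holds with the indices exchanged.

First take $\omega=\omega_2'$ in (10), take $\omega=\omega_1'$ in its counterpart, and add. By (9),

$$\tfrac25\sum_i\hat\Gamma(\hat\omega_i,\omega_i')\le C(T+B+\epsilon\Gamma')+\tfrac45\hat\Gamma_{12}.$$

For small $\epsilon$, Lemma 19 turns this into $\Gamma'\le C(T+B+\Gamma_{12})$.

Next take $\omega=\omega^*$ in both inequalities, and discard the nonnegative gaps on the left. By (9), Lemma 19 and the bound on $\Gamma'$,

$$\Delta\le C(T+B+\epsilon\Gamma')+\tfrac45\hat\Gamma_{12}\le C(T+B)+(\tfrac45+C\epsilon)\Gamma_{12}.$$

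Fix $\epsilon$, depending only on $k$ and $I$, so that the last coefficient is at most one. Lemma 1 and convexity of the positive part give $R_c(P,\hat h_c)\le G((\hat\omega_1+\hat\omega_2)/2)$. Thus

$$\mathcal E_c(\hat h_c)\le\Delta/2-\Gamma_{12}\le C(T+B)-\Delta/2.\tag{11}$$

Applying Lemma 17 to each pair $(\hat\omega_i,\omega^*)$, we get

$$\mathcal E_c(\hat h_c)_+\le CT+\int_\tau^1\big(C\zeta(y)-|c-\kappa(y)|\big)_+\,dy.$$

For $X\ge0$ and $w>0$, $(X-w)_+\le\min\{X,X^4/w^3\}$. So (8) gives

$$\mathbb E\,\mathcal E_c(\hat h_c)_+\le C\mathfrak R_n+C\int_\tau^1s(y)\min\Big\{1,\frac{s(y)^3}{|c-\kappa(y)|^3}\Big\}\,dy.\tag{12}$$

**Part (a).** The integral $\int_\tau^1s$ is at most $Cn^{-1/2}$ if $p<2$, at most $Cn^{-1/2}\log n$ if $p=2$, and at most $C\tau$ if $p>2$.

**Part (b).** Integrate (12) over $c$. The last term contributes at most $C\int_\tau^1s^2\le C\tau$.

**Part (c).** The hypothesis implies $\mathfrak R_n\to0$. Hence $\tau\to0$ and $\mathbb ET\to0$. Also $\mathbb EB\le C(\int_\tau^1s^2)^{1/2}\to0$.

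The bounded monotone function $v'$ is differentiable at almost every $c$. At such a point there is $L\ge1$ with $|v'(t)-v'(c)|\le L|t-c|$ for all $t$. Taking $t=c+(v'(c)-\|u\|)/L$ in (5) gives

$$\Delta(\omega)\ge(\|u\|-v'(c))^2/(2L).\tag{13}$$

By (11), a positive excess risk forces $\Delta\le C(T+B)=o_P(1)$. So with probability tending to one, either the excess risk is nonpositive, or $a$, $\|\hat u_1\|$ and $\|\hat u_2\|$ all lie within $v'(c)/4$ of $v'(c)$.

In the latter event both points fall in Case 1. The derivation of (11) then does not use (7), and it uses (6) only on $\mathcal U_{v'(c)/4}$. It therefore holds with $T$ replaced by $Y(v'(c)/4)+1/n$, and with $B$ replaced by $|\Lambda(u^*)|\sum_i|a-\|\hat u_i\||$. By (13), the last sum is at most $C\sqrt{L(\Delta+1/n)}$. Maximizing over $\Delta$ yields

$$\mathcal E_c(\hat h_c)\le C\big(Y(v'(c)/4)+1/n+L\Lambda(u^*)^2\big).$$

Markov's inequality completes the proof. □

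## Appendix B: Proof of Proposition 7

Put $\alpha_j=\min\{1,D_{j+3}/n\}$. Let $\tau$ be the least power of two that is at least $\sup_j2^{-j}\alpha_{j+3}^{1/p}$, so $n^{-1/p}\le\tau\le1$. Since $\phi(\gamma,\alpha)\ge\gamma\alpha^{1/p}$ for $\alpha\le1$, the number $\tau$ obeys the claimed bound. It remains to bound $\sum y\,r_n(y)$ over the powers of two $y\in[\tau,1]$.

Fix such a $y$, and let $\mathcal W=\{yu/\|u\|:u\in\mathcal U_y\}$. Its members take values in $[0,1]$ and satisfy $Pw^p=y^p$. Discretize the two hypotheses, the two thresholds and the scalar factor to accuracy $2^{-j-3}$. This shows that on any $2n$ points, $\mathcal W$ has a sup-norm $2^{-j}$-net, contained in $\mathcal W$, of log-size at most $CD_{j+3}$.

**Levels.** For $\sigma=2^{-l}\in[y,1]$, put $\mu=(y/\sigma)^p$, so that $\mu\ge\alpha_{l+3}$. Define

$$a_w=\sigma^{-p}\big[\min\{w,\sigma\}^p-\min\{w,\sigma/2\}^p\big],$$

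omitting the subtracted term when $\sigma=y$. Then $0\le a_w\le1$, and $g_w$ is the sum of $a_w/\mu$ over the levels. Moreover,

$$|a_w-a_{w'}|\le p|w-w'|/\sigma,\qquad P(a_w-a_{w'})^2\le4\mu\,d_H^2(w,w').$$

**Sparsity.** Fix a level and let $S=\sup_w\#\{i:a_w(Z_i)\ne0\}$. We claim that $\mathbb ES\le Cn\mu$. This is trivial for $\sigma=y$.

For $\sigma>y$, Markov's inequality gives $P(w>\sigma/4)\le4^p\mu$. Take an independent sample $(Z_i')$ and a $\sigma/8$-net on the pooled sample. By Jensen's inequality,

$$\mathbb ES-2\cdot4^pn\mu\le\mathbb E\max_{w\text{ in the net}}\sum_i\Big(\mathbb I[w(Z_i)>3\sigma/8]-2\,\mathbb I[w(Z_i')>3\sigma/8]\Big).$$

Swap each pair $(Z_i,Z_i')$ at random. Each summand $X$ is then $0$, or $-1$, or uniform on $\{1,-2\}$, so $\mathbb Ee^{X/4}\le1$. The right side is therefore at most $CD_{l+6}$. The claim follows from $S\le n$ and $\mu\ge\alpha_{l+3}$.

**Chaining.** Put $t_j=2^{-j}/\sigma$. Let $j_0$ be the largest $j\ge l$ with $\alpha_j\le\mu t_j^2$. It exists because $\alpha_l\le\mu$ and $\alpha_j\ge1/n$. Set

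$$\Sigma_l=\sum_{j>j_0}t_j\min\{1,\sqrt{\alpha_j/\mu}\}.$$

The first term alone shows that $\Sigma_l\ge t_{j_0}^2/4$.

Let $\mathcal A=\{a_w-a_{w'}:d_H(w,w')\le\theta\}$, $R=\mathcal R_n(\mathcal A)/\mu$ and $V=\sup_{f\in\mathcal A}P_nf^2$. Symmetrization and contraction give $\mathbb EV\le4\mu(\theta^2+R)$.

Condition on the sample, and chain $w$ and $w'$ through the nets, starting at index $j_0$. The starting differences have Euclidean norm at most $\sqrt{nV}+Ct_{j_0}\sqrt S$. A link at index $j$ has at most $2S$ nonzero entries, each of size at most $Ct_j$. Bound the start by Massart's finite-class lemma or by Cauchy–Schwarz. Bound each link by Massart's lemma or by its $\ell_1$ norm. This gives

$$\mathbb E_\varepsilon\sup_{f\in\mathcal A}\sum_i\varepsilon_if(Z_i)\le C\sqrt{n\alpha_{j_0}}\big(\sqrt{nV}+t_{j_0}\sqrt S\big)+C\sum_{j>j_0}t_j\min\{S,\sqrt{Sn\alpha_j}\}.$$

Take expectations, use concavity, and divide by $n\mu$. We obtain

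$$R\le C\big(t_{j_0}(\theta+\sqrt R)+t_{j_0}^2+\Sigma_l\big),$$

and hence $R\le C(\theta\sqrt{\Sigma_l}+\Sigma_l)$. Summing over the levels,

$$r_n(y)\le C\Big(\sum_l\sqrt{\Sigma_l}\Big)^2\le C\sum_l(l+1)^2\Sigma_l.$$

**Summation.** The $j$-th term of $y\Sigma_l$ is $2^{-j}\mu^{1/p}\min\{1,\sqrt{\alpha_j/\mu}\}$. It occurs only if $l<j$ and $\mu<4^j\alpha_j$.

Fix $j$ and $l$. As $y$ varies, $\mu$ runs through distinct powers of $2^{-p}$ in $(0,1]$. The terms with $\mu\le\alpha_j$ sum to at most $C2^{-j}\alpha_j^{1/p}$. There are at most $2j+1$ other terms, and by (3) each is at most $\phi(2^{-j},\alpha_j)$. Summing over $l<j$ gives $C(j+1)^4\phi(2^{-j},\alpha_j)$, and a shift of index proves the proposition.

Finally, (4) follows from $\phi(\gamma,\alpha)\le\gamma^{\min\{1,2/k\}}\alpha^{1/p}$. □

## Appendix C: Lower Bounds and Proof of Theorem 10

Fix $\sigma>0$ and distinct points $z_0,z_{1,\pm},\dots,z_{m,\pm}$. Call $h$ *admissible* if $h\ge0$ and $h(z_{i,+})+h(z_{i,-})\ge2\sigma$ for every $i$.

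**Lemma 20.** *Let $t_1,\dots,t_m\in[t,2t]\cap(0,1]$. For $\xi\in\{\pm1\}^m$, let $h_\xi(z_0)=0$ and $h_\xi(z_{i,\pm})=\sigma(1\mp\xi_it_i)$. There are distributions $P_\xi$ on these points such that, for every $c\in I$ and every rule $\hat h$ with admissible outputs,*

$$2^{-m}\sum_\xi\mathbb E\big[R_c(P_\xi,\hat h)-R_c(P_\xi,h_\xi)\big]\ge C^{-1}\sigma t^2\min\{1,m/(nt^2)\}^{1/p}.$$

*Proof.* By homogeneity, take $\sigma=1$. Let $\mu=\mu_1\min\{1,m/(nt^2)\}$, for a small constant $\mu_1$. The distribution $P_\xi$ gives mass $1-\mu$ to $z_0$ and mass $\mu q_i^\pm/m$ to $z_{i,\pm\xi_i}$, where

$$q_i^\pm=\frac{(1\pm t_i)^{p-1}}{(1+t_i)^{p-1}+(1-t_i)^{p-1}}.$$

The convex function $\chi_i(a)=q_i^+(1-a)^p+q_i^-(1+a)^p$ on $[-1,1]$ satisfies $\chi_i(0)=1$. It is minimized at $t_i$, with value

$$\lambda_i=\frac{2(1-t_i^2)^{p-1}}{(1+t_i)^{p-1}+(1-t_i)^{p-1}}\le(1-t_i^2)^{(p-1)/2}.$$

So the average $\lambda$ of the $\lambda_i$ satisfies $1-\lambda\ge t^2/C$.

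For $b\in[0,1]$, define

$$\Theta(b)=\inf_\eta\Big\{\eta+c\big[(1-\mu)(-\eta)_+^p+\mu b(1-\eta)_+^p\big]^{1/p}\Big\}.$$

For small $\mu_1$, the objective increases on $\eta\ge0$, is at most $c\mu^{1/p}$ at zero, and is at least $(c_0-1)|\eta|/2$ on $\eta<0$. Its minimizers therefore lie in $[-\theta,0]$, where $\theta=2c_1\mu^{1/p}/(c_0-1)\le1$. On this interval the bracket is at most $C\mu$. Comparing objectives at the minimizers for $b'$ and for $b$ gives, for $b\le b'$,

$$C^{-1}\mu^{1/p}(b'-b)\le\Theta(b')-\Theta(b)\le C\mu^{1/p}(b'^{1/p}-b^{1/p}).\tag{14}$$

*The comparator.* Let $\eta\in[-\theta,0]$ and $A=1-\eta$. The conditional mean of $(h_\xi-\eta)_+^p$ on the $i$-th pair is $A^p\chi_i(t_i/A)$. By convexity this is at most $A^p(\lambda_i+\theta(1-\lambda_i))$. Hence

$$R_c(P_\xi,h_\xi)\le\Theta\big(\lambda+\theta(1-\lambda)\big)\le\Theta(\lambda)+C\mu^{1/p}\theta^{1/p}(1-\lambda).$$

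The last step uses (14), treating $\lambda\ge1/2$ and $\lambda<1/2$ separately.

*The learner.* For admissible $h$ and any $\eta$, the two values of $(h-\eta)_+$ on the $i$-th pair sum to at least $2(1-\eta)_+$. The conditional mean of their $p$-th powers is thus at least $\lambda_i(1-\eta)_+^p$. Say that $h$ *errs* at $i$ if $h(z_{i,\xi_i})\ge h(z_{i,-\xi_i})$. In that case the larger value has the larger weight, and the mean is at least $(1-\eta)_+^p$. By (14),

$$R_c(P_\xi,h)\ge\Theta(\lambda)+\frac{\mu^{1/p}}{Cm}\sum_i(1-\lambda_i)\,\mathbb I[h\text{ errs at }i].$$

Changing one sign of $\xi$ moves $P_\xi$ by squared Hellinger distance at most $2(\mu/m)(q_i^+-q_i^-)^2\le C\mu t^2/m\le C\mu_1/n$. For small $\mu_1$, the two laws of the sample are within $1/2$ in total variation. Each $h$ errs at $i$ for at least one value of $\xi_i$. So the error probability at $i$, averaged over $\xi$, is at least $1/4$.

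The average in the lemma is therefore at least $\mu^{1/p}(1-\lambda)(C^{-1}-C\theta^{1/p})$. A small enough $\mu_1$ finishes the proof. □

**Lemma 21.** *Let $m=1$, and for $|a|\le1$ let $h_a(z_{1,\pm})=\sigma(1\mp a)$. For each $c\in I$ and each rule with admissible outputs, there is a distribution on $\{z_{1,\pm}\}$ under which its expected excess risk over $\{h_0,h_1\}$ is at least $\sigma/(C\sqrt n)$.*

*Proof.* Every admissible function dominates some $h_a$, so assume the output has this form. If $P(z_{1,-})=\pi$, the adversary can give this point any mass $q$ with

$$F(q,\pi):=q^k\pi^{1-k}+(1-q)^k(1-\pi)^{1-k}\le c^k.$$

Choose $\pi_c\in(0,1/2)$ with $F(1/2,\pi_c)=c^k$. At this point $\partial_\pi F\ne0$. For small $\delta$, the implicit function theorem gives $\pi_\pm=\pi_c+O(\delta)$ at which the largest feasible mass is $1/2\pm\delta$. The constants are uniform over $c\in I$.

Under $\pi_+$, the difference $R_c(P,h_a)-R_c(P,h_0)$ is nonnegative, and it is at least $\sigma\delta$ when $a\ge1/2$. Under $\pi_-$, we have $R_c(P,h_a)-R_c(P,h_1)\ge2\sigma\delta(1-a)\ge0$, which is at least $\sigma\delta$ when $a\le1/2$.

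For $\delta=1/(C\sqrt n)$, the two laws of the sample are within $1/2$ in total variation. Under one of them, the output lies on the wrong side of $1/2$ with probability at least $1/4$. □

### Proof of Theorem 10

**Upper bounds.** On any $2n$ points, the sup-norm entropy of $\mathcal F$ at scale $\gamma\le1$ is at most $C(1+\mathrm{fat}_{\gamma/4})\log^2(2n/\gamma)$ (Alon et al. 1997). For a Lipschitz loss we may therefore take $D_j=C\,\mathrm{fat}_{2^{-j}/C}\,(j+\log n)^2$ in Proposition 7.

The terms with $j\le\log_2n$ sum to at most $C\mathfrak e_n\log^7n$. The others sum to at most $Cn^{-1}\log^4n$, and $\mathfrak e_n\ge n^{-1/p}/2$. Now apply Theorem 5.

**Lower bounds.** Take $z_0=(x_0,0)$. Each pair $z_{i,\pm}$ will share an input and have labels $2\sigma$ apart, so that the loss of every predictor is admissible. The distributions in Lemma 20 do not depend on $c$. That lemma thus bounds both $\overline{\mathcal M}_n$ and $\mathcal M_n(c)$, and we write $\mathcal M$ for either.

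By Assumption 9, there are $f,f'\in\mathcal F$ and $x_1$ with $f'(x_1)-f(x_1)\ge1$. Lemma 21, with labels $f'(x_1)$ and $2f(x_1)-f'(x_1)$, gives $\mathcal M_n(c)\ge n^{-1/2}/C$. Lemma 20, with $m=t=1$ and labels $f'(x_1)$ and $f(x_1)$, gives

$$\mathcal M\ge n^{-1/p}/C.\tag{15}$$

This handles all scales $\gamma<1/n$, since $\phi(\gamma,\cdot)\le\gamma$.

Now fix $1/n\le\gamma\le1/2$ and let $d=\min\{\mathrm{fat}_\gamma,n\}$. We extract an almost exact cube, by the counting method of Alon et al. (1997). Take $2^d$ functions that shatter $x_1,\dots,x_d$ at levels $b_i$. Round their values at $x_i$ toward $b_i$, onto the grid $b_i\pm(\gamma+n^{-2}\{0,1,2,\dots\})$.

A *split* consists of an index $i$ and two grid values in $[-1,1]$ on opposite sides of $b_i$. There are $K\le Cn^5$ splits. A family *realizes* a set of splits with distinct indices if it takes every combination of their values.

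We claim that any $(2K)^j$ of the rounded functions realize at least $2^j$ sets. For $j=0$, the empty set is realized. For the inductive step, pair up the functions. Each pair is separated by some split, so one split separates at least $(2K)^{j-1}$ pairs. The two resulting subfamilies are constant at its index, and each realizes at least $2^{j-1}$ sets. Any set realized by both extends by that split to a further set. This proves the claim.

At most $(K+1)^m$ sets have size at most $m$, and some single split is realized. Taking $j=\lfloor d/\log_2(2K)\rfloor$, we find a realized set of size at least $d/(C\log^2n)$. Half the gap between the two values of a split lies in $[\gamma,1]$. Keeping the most frequent dyadic range leaves $m\ge d/(C\log^3n)$ splits, with half-gaps $\gamma_i\in[\gamma',2\gamma']$ for some $\gamma'\in[\gamma,1]$.

Let $\alpha=m/n$, let $\mu$ attain the maximum defining $\phi(\gamma',\alpha)$, and put $\sigma=2\gamma'\sqrt{\mu/\alpha}\in[2\gamma',2]$. Place the two labels at distance $\sigma$ from the center of each split. They lie in $[-3,3]$. Apply Lemma 20 with $t_i=\gamma_i/\sigma$ and $t=\gamma'/\sigma$. On these points, every $h_\xi$ is within $n^{-2}$ of a member of $\mathcal H$. Therefore

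$$\mathcal M+n^{-2}\ge\frac{\phi(\gamma',m/n)}C\ge\frac{\phi(\gamma,\mathrm{fat}_\gamma/n)}{C\log^3n}.$$

By (15), $n^{-2}\le C\mathcal M$. Taking the supremum over $\gamma$ completes the proof. □

### Lower Bounds in Section 4

Take $\sigma=1$, $z_0=(x_0,+1)$ and $z_{i,\pm}=(x_i,\pm1)$. The hinge loss of every predictor is admissible. A predictor with $f(x_0)=1$ and $f(x_i)=t\xi_i$ has loss $h_\xi$.

For Corollary 12, let the inputs be the coordinate vectors, and apply Lemma 20 with $m=d-1$ and $t=1$. For Corollary 16, take $m=\lfloor\log_2K\rfloor$ and $t=1$. In both cases, two predictors with values $0$ and $1$ at $x_1$ give the term $n^{-1/2}$, by Lemma 21.

For Corollary 13, use the coordinate vectors scaled by $r_0$, with $m=\min\{d-1,\lfloor\sqrt n\rfloor\}$ and $t=m^{-1/2}$. The required weight vectors have norm $\sqrt2/r_0\le W$. Lemma 20 gives the lower bound $m^{1-2/k}n^{-1/p}/C$, which has the stated order. □
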